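# A Short Proof of the Worst-case Bounds for Cache on $M^{th}$ Request Insertion Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an object in an elastic cache, where storage costs 1 per time unit, a miss costs $R$, and the object is evicted once it has gone unrequested for time $T$. Carlsson and Eager showed that the best competitive ratio of the *always on $M^{th}$* and *single-window on $M^{th}$* insertion policies is $M+1$, achieved with $T=R$. For *dual-window on $2^{nd}$*, with insertion window $W\le T$, it is 3, achieved with $W=T=R$. We give one short proof of all of these statements. The upper bound follows by cutting the request sequence at its long gaps, and the optimality of the thresholds follows from one family of request sequences. The same method gives the exact competitive ratios for all positive, finite thresholds with $W\le T$.

**Keywords:** Elastic caching, Insertion policies, Competitive ratio

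## 1 Introduction

When cache space is rented as needed, storing an object that is never requested again wastes money. A common safeguard is to insert an object only after several requests for it [8]. This saves storage on unpopular objects but causes extra misses on popular ones.

Carlsson and Eager [1] determined the worst-case price of this safeguard. In their model, storage costs 1 per time unit, a miss costs $R$, and eviction follows a Time-to-Live (TTL) rule. Their main worst-case result [1, Theorems 4.2–4.5] covers four *cache on $M^{th}$ request* policies. For each, setting the time thresholds to $R$ gives competitive ratio $M+1$, and no other permitted setting does better.

Their proofs treat the policies separately. Requests are classified by the state of the policy and by how the preceding gap compares with the thresholds. Over all orderings of the parameters, the four proofs use $6$, $4M+2$, $6M$ and $24$ classes. The class sizes are then related by counting, and the resulting fractions are optimized.

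In this paper we prove the whole result without classifying requests by state. Set the thresholds to $R$ and cut the request sequence at every gap of length at least $R$. A piece of duration $L$ costs the offline optimum $L+R$. It costs the policy at most $L+R$ in storage and at most $MR$ in misses, which gives the factor $M+1$. For other thresholds, an adversary sends $M$ requests just after each eviction. We use no result from [1], and we do not address its average-case analysis.

Sections 2 and 3 define the costs and the policies. Section 4 proves the theorem and then derives the exact ratios for other thresholds. Section 5 describes related work, and Section 6 concludes.

## 2 System Model

We use the model of [1]. A single, initially uncached object is requested at times $t_1\le\dots\le t_N$, where $N\ge1$. We describe this request sequence $\mathcal A$ by its *gaps* $a_i=t_i-t_{i-1}$, with the convention $a_1=\infty$.

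Keeping the object in the cache costs 1 per time unit, including any time after the last request. Fetching it costs $R>0$. A request for an uncached object is a *miss* and forces a fetch, after which the copy may be kept or discarded.

Let $C(\mathcal A)$ be the total cost of the policy under study. Let $C_{opt}(\mathcal A)$ be the least cost achievable by any policy that knows $\mathcal A$ in advance. The *competitive ratio* is
$$
\sup_{\mathcal A}\frac{C(\mathcal A)}{C_{opt}(\mathcal A)} .
$$

## 3 Insertion Policies

Every policy below evicts the object when time $T$ has passed since its latest request. The policies differ in which misses cause an insertion. Let $M\ge1$ be an integer.

- **Always on $M^{th}$ ($M,T$):** A counter starts at zero, increases by one at each miss, and returns to zero at each eviction. The miss that brings it to $M$ inserts the object.
- **Single-window on $M^{th}$ ($M,T$):** The rule is the same, except that the counter also returns to zero whenever time $T$ passes without a request.
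- **Dual-window on $2^{nd}$ ($W,T$):** A miss inserts the object if the preceding request was within time $W$, where $W\le T$.

The fourth policy of [1], *always on $1^{st}$*, is the case $M=1$ of either of the first two. To treat all policies together, we put $W=T$ for the first two and $M=2$ for the third. A gap exactly equal to a threshold may be resolved either way, since no argument below depends on the choice.

## 4 Worst-case Bounds

### 4.1 Offline optimal cost

We first recall the offline cost [1, 2], with its proof.

**Lemma 4.1.** *For every request sequence,*
$$
C_{opt}(\mathcal A)=\sum_{i=1}^N\min[a_i,R]. \tag{1}
$$

*Proof.* The first request needs a fetch. To serve request $i\ge2$, a policy must either hold the object throughout the preceding gap, at cost $a_i$, or fetch it after serving request $i-1$, at cost $R$. These payments are disjoint for different $i$. Choosing the cheaper option for each gap attains (1). ∎

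### 4.2 Cache on $M^{th}$ request

The following theorem comprises Theorems 4.2–4.5 of [1].

**Theorem 4.2.** *For each policy of Section 3, the smallest competitive ratio over all thresholds $0\le W\le T\le\infty$ is $M+1$, and $W=T=R$ achieves it. That is:*

*(a) if $W=T=R$, then $C(\mathcal A)\le(M+1)\,C_{opt}(\mathcal A)$ for every $\mathcal A$;*

*(b) for every choice of thresholds, the competitive ratio is at least $M+1$.*

*Proof.* (a) Split the sequence into *runs*, starting a new run at each request with $a_i\ge R$. Consider a run whose first and last requests are $L$ time units apart. Its contribution to (1) is $R+L$.

The gaps inside the run are shorter than $W=T=R$, so no eviction or counter reset occurs in them. Hence the $M^{th}$ miss of the run, if there is one, inserts the object, and all later requests of the run are hits. The misses therefore cost at most $MR$. The storage caused by the run lies between its first request and time $R$ after its last, so it costs at most $L+R$. Since
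$$
MR+(L+R)\le(M+1)(L+R),
$$
summing over the runs proves (a).

(b) Suppose that $W>0$ and $T<\infty$, and put $\mu=\min[R,T]$. For $0<\epsilon<W$, take $n$ batches of $M$ requests, with gaps $\epsilon$ inside each batch and $T+\epsilon$ between batches.

Each batch finds the object uncached, any counter at zero, and no request in the last $W$ time units. It therefore causes $M$ misses, the last of which inserts the object for time $T$. Thus $C=n(MR+T)$, whereas (1) gives $C_{opt}\le R+n(\mu+M\epsilon)$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that the competitive ratio is at least
$$
\rho:=\frac{MR+T}{\mu}=M\,\frac R\mu+\frac T\mu\ \ge\ M+1. \tag{2}
$$

The excluded thresholds have infinite ratio. If $W=0$, then $N$ requests spaced $1/N$ apart all miss, while $C_{opt}\le R+1$. If $W>0$ and $T=\infty$, a single batch causes infinite storage cost. ∎

The bound in (a) is attained by $M$ simultaneous requests, served one after another, for which $C=MR+R$ and $C_{opt}=R$.

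### 4.3 Exact ratios for other thresholds

Theorem 4.2 does not depend on this subsection. Here we show that cutting at $T$ instead of $R$ determines the competitive ratio exactly.

**Theorem 4.3.** *Let $0<W\le T<\infty$. The competitive ratio of* always on $M^{th}$ *and of* single-window on $M^{th}$ *equals*
$$
\frac{MR+T}{\min[R,T]} .
$$
*The competitive ratio of* dual-window on $2^{nd}$ *equals*
$$
\max\left[\frac{2R+T}{\min[R,T]},\ \frac RW\right].
$$

*Proof.* Start a new run at each request with $a_i\ge T$, and let $\rho$ be as in (2).

For the first two policies, a run of duration $L$ costs at most $MR+T+L$, by the argument for Theorem 4.2(a). Charge $MR+T$ to its first request, and charge $a_i$ to each of its other requests. Every charge is at most $MR+T\le\rho R$. Every charge is also at most $\rho a_i$: a first request has $\rho a_i\ge\rho T\ge MR+T$, and for the others it suffices that $\rho\ge1$. Each charge is thus at most $\rho\min[a_i,R]$, and (1) gives $C\le\rho\,C_{opt}$. The matching lower bound is (2).

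For *dual-window on $2^{nd}$*, a run contains at most one insertion. Charge $2R+T$ to its first request. This covers that request, the inserting miss, and the storage after the run's last request. Charge each later hit the storage cost $a_i$ of its gap. As above, these charges are at most $\rho\min[a_i,R]$.

Any remaining request is a miss that does not insert, so $a_i\ge W$. Charge it $R$, which is at most $\max[1,R/W]\cdot\min[a_i,R]$. No storage is used in the gap before a miss inside a run, so all costs are now covered. Hence $C\le\max[\rho,R/W]\,C_{opt}$.

Conversely, (2) gives the lower bound $\rho$. Also, $N$ requests spaced $W+\epsilon$ apart never cause an insertion, so $C=NR$ and $C_{opt}\le R+N(W+\epsilon)$. Letting $N\to\infty$ and then $\epsilon\to0$ gives the lower bound $R/W$. ∎

Equality holds in (2) only when $T=R$, so this is the only optimal TTL for each policy. For *dual-window on $2^{nd}$*, the optimal settings with $W\le T$ are exactly $T=R$ and $R/3\le W\le R$.

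## 5 Related Work

The model, the policies and the statement of Theorem 4.2 are due to Carlsson and Eager [1]. Theirs is the only earlier proof for $M\ge2$ that we know of. They also introduced batches of $M$ requests as tight examples, with batches more than $\max[R,T]$ apart. That spacing yields the ratio $(MR+T)/R$, which is below $M+1$ when $T<R$. We shorten the spacing to just over $T$, so that one family handles all positive, finite thresholds. For $M=1$, the two upper bounds in their proof of [1, Theorem 4.2] already agree with the value in our Theorem 4.3.

The case $M=1$ is the classical rent-or-buy, or ski-rental, problem [3, 4], repeated in each gap. Khare and Young [5] use this reduction for caching with rental costs and unlimited capacity, and Kumar et al. [6] apply ski rental to elastic caches. Liu et al. [7, Section 3.1] give a short direct proof that the break-even TTL is 2-competitive when every miss inserts. They also use the standard adversary that requests the object just after its eviction. For $M=1$, our argument is the same in substance as these. The offline rule behind Lemma 4.1 also appears in the work of Carra et al. [2].

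Bounding the number of misses in each phase of a request sequence is a standard technique in paging, going back to Sleator and Tarjan [9]. Our contribution is the observation that phases delimited by long gaps suit *cache on $M^{th}$ request* policies. With $W=T=R$, such a phase has at most $M$ misses whatever the counter holds at its start, so the counter never has to be tracked.

## 6 Conclusions

With thresholds $W=T=R$, a *cache on $M^{th}$ request* policy pays at most the offline optimal cost for storage and at most $M$ times that cost for misses. Batches of requests arriving just after each eviction show that no thresholds with $W\le T$ give a ratio below $M+1$. These two observations prove the worst-case theorem of Carlsson and Eager for all of their policies at once. The same partition into runs gives the exact ratios for $0<W\le T<\infty$.
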